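# Safety Filtering with the Fewest Constraints: Resonances Set the Cost of Finite Reduction for Linear Oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety filters with infinitely many control barrier function (CBF) constraints are implemented by keeping finitely many of them. Cohen, Ong, Mestres, and Ames showed that a sufficiently fine grid of tightened constraints preserves safety. We determine how many constraints are actually needed for $d$ linear oscillators with input bound $\epsilon$, frequencies in an arbitrary compact set, and a bound on the sum of their amplitudes. Consider control invariant polytopes that approximate this safe set to relative accuracy $\delta\le 1/(4d)$. Their least number of facets equals, up to factors depending only on $d$, an explicit product over integer near-resonances of the frequencies. For fixed $\delta$ and bounded frequencies spanning $r$ dimensions, the worst-case exponent of $1/\epsilon$ is $\sum_{j=0}^{d-1}2^{-\lfloor j/r\rfloor}$, while the grid has exponent at least $d$. For backup CBFs with a linear damping backup, fixed accuracy, and a uniformly bounded implicit safe set, an analogous product gives the optimal order of the number of sample times.

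## I. Introduction

Control barrier functions [2] turn a safety requirement into linear inequalities on the input, which a quadratic program can enforce online. Some constructions, notably backup CBFs [3], [4], produce a continuum of inequalities. Cohen, Ong, Mestres, and Ames [1] developed CBF theory for this setting. Their Proposition 5 replaces a strictly feasible continuum by a grid of tightened constraints, with mesh proportional to the feasibility margin. For margin $\epsilon$ and a $d$-dimensional index set, this grid has at least on the order of $\epsilon^{-d}$ points.

For affine constraints, the question of improving this count concerns the complexity of invariant polytopes. Approximation alone, to accuracy $\delta$, costs a factor $\delta^{-1/2}$ per curved direction [5]. Invariance has a separate cost. The theorem of Dmitriev and Dynkin [6] implies that eigenvalues $-\epsilon\pm\mathrm i\omega$ force at least on the order of $|\omega|/\epsilon$ facets. This is the closest published lower bound that we know, and it sees one frequency at a time. For switched systems, the facet count cannot be bounded in terms of the dimension [7]. In the other direction, invariant polytopes can be built by time discretization [8], and the complexity of maximal admissible sets can be bounded from above [9].

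These results leave open how the costs of several modes combine, and where the constraints should be sampled. We settle both questions, up to constants, for a family of oscillators. The answer holds uniformly over all frequencies, with no nonresonance assumption. For one bounded frequency vector and fixed small $\delta$, the worst case is $\epsilon^{-2+2^{1-d}}$. When $d\ge2$, this is polynomially above the spectral bound and polynomially below the grid. We then find the optimal order of the number of sample times for a backup CBF with a damping backup controller. Our lower bounds concern affine inequalities in the state, as produced by sampling. They do not cover nonlinear constraints or descriptions with auxiliary variables.

## II. Background and Problem Formulation

We write $|\cdot|$ for the Euclidean norm and $\mathcal B$ for its unit ball in $\mathbb R^d$. For $z\in\mathbb C^d$ and $\tau\in\mathbb R^d$, let $\|z\|=\sum_j|z_j|$ and $e^{\mathrm i\tau}z=(e^{\mathrm i\tau_j}z_j)_j$. Unless stated otherwise, $\lesssim$, $\gtrsim$, and $\asymp$ hide positive factors depending only on $d$.

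Consider the system:
$$\dot z_j=\mathrm i\omega_jz_j+u_j,\quad j=1,\dots,d,\qquad \|u\|\le\epsilon, \tag{1}$$
where $\omega$ belongs to a nonempty compact set $\Omega\subset\mathbb R^d$. The constraints are indexed by the torus $\mathcal T=\mathbb R^d/2\pi\mathbb Z^d$:
$$\ell(\tau,z)=\operatorname{Re}\sum_je^{\mathrm i\tau_j}z_j,\qquad h=1-\ell,$$
$$\mathcal S=\{z\mid h(\tau,z)\ge0,\ \forall\tau\in\mathcal T\}=\{z\mid\|z\|\le1\}.$$
Thus the total displacement must be at most one for all phases. With gradients taken in $\tau$, Taylor's theorem gives:
$$|\ell(\tau+v,z)-\ell(\tau,z)-\nabla\ell(\tau,z)\cdot v|\le\tfrac12\|z\||v|^2. \tag{2}$$
At an active constraint on $\partial\mathcal S$, we have $\dot h=-\ell(\tau,u)\le\epsilon$, with equality for $u=-\epsilon z$. So $\epsilon$ is exactly the margin in the strictness hypothesis of [1, Prop. 2].

**Definition 1.** A set $\mathcal P$ is *control invariant* if, for each $\omega\in\Omega$ and each initial state in $\mathcal P$, some admissible measurable input keeps the solution in $\mathcal P$. A *$\delta$-reduction* is a control invariant polytope with $(1-\delta)\mathcal S\subseteq\mathcal P\subseteq\mathcal S$. Let $N(\Omega,\epsilon,\delta)$ be the least number of affine inequalities defining a $\delta$-reduction.

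**Remark 1.** This definition covers the procedure of [1, Prop. 5], applied to the optimal-decay constraints on a compact neighborhood of $\mathcal S$. That procedure produces feasible inequalities $\dot h(\tau_n,z,u)+\theta\alpha(h(\tau_n,z))\ge\epsilon_*$ with $0\le\theta\le M_*$. Its mesh makes $\alpha(h(\tau,z))$ differ by at most $\epsilon_*/M_*$ from its value at the nearest sample. If $\alpha(\delta)=\epsilon_*/M_*$ with $\delta<1$, the convex set $\{z\mid h(\tau_n,z)\ge\delta,\ \forall n\}$ therefore lies in $\mathcal S$. It also satisfies the tangency condition of the viability theorem [10], so it is a $\delta$-reduction. Since $\epsilon_*\le\epsilon$, the mesh is $O(\epsilon)$ when $|\omega|\asymp1$.

**Definition 2.** The *resonance product* of a seminorm $p$ on $\mathbb R^d$ is:
$$R(p)=\min\prod_{k=1}^d\psi(q_k),\qquad \psi(q)=|q|^2+p(q),$$
where the minimum is over linearly independent $q_1,\dots,q_d\in\mathbb Z^d$. We denote by $\Xi_p$ the compact convex set with support function $p$.

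The seminorm relevant to Definition 1 is:
$$p(q)=\max\Big\{\frac1\epsilon\max_{\omega\in\Omega}|q\cdot\omega|,\ \frac{|q|}{\sqrt\delta}\Big\}. \tag{3}$$
For this choice, $\Xi_p$ is the convex hull of $\pm\Omega/\epsilon$ and $\delta^{-1/2}\mathcal B$.

We use two classical theorems [11, Ch. VIII]. Given a symmetric convex body $\mathcal C$ and a full-rank lattice in an $n$-dimensional space, let $\lambda_k(\mathcal C)$ be the least $\lambda$ such that $\lambda\mathcal C$ contains $k$ independent lattice vectors.

- *Minkowski's second theorem.* If the lattice has covolume $D$, then $2^nD/n!\le\lambda_1\cdots\lambda_n\operatorname{vol}\mathcal C\le2^nD$.
- *Mahler's theorem.* For the lattice $\mathbb Z^n$ and the polar body $\mathcal C^\circ$, we have $\lambda_k(\mathcal C)\lambda_{n+1-k}(\mathcal C^\circ)\le n!$.

Our goals are:

1. A lower bound on the size of every reduction;
2. A sampling rule that attains this bound;
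3. The worst case over all frequencies;
4. Matching bounds for samples of a backup horizon.

## III. Invariance Under Finitely Many Constraints

Invariance limits the variation of the gauge of $\mathcal P$ along the drift. We will show that every near return of the drift imposes another such limit. The first lemma supplies these returns. Geometry of numbers is used in a similar way to bound filling times of torus flows [12].

**Lemma 1** (Near returns). *For any seminorm $p$, there are independent $m_1,\dots,m_d\in\mathbb Z^d$ and numbers $\mu_1\ge\dots\ge\mu_d\ge1$ such that $\prod_k\mu_k\ge R(p)$, $\mu_1\le1+\max_{|e|=1}p(e)$, and:*
$$\mu_km_k\in d!\,(\Xi_p+\sqrt{\mu_k}\,\mathcal B). \tag{4}$$

*Proof.* Choose $q_d,q_{d-1},\dots,q_1$ in turn, each minimizing $\psi$ among the integer vectors independent of the earlier choices. Set $\mu_k=\psi(q_k)$. The ordering and the product bound are immediate. The bound on $\mu_1$ holds because some coordinate vector is always available.

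Let $\mathcal C_k=\mu_k^{-1}\Xi_p+\mu_k^{-1/2}\mathcal B$. Its polar has gauge $p(q)/\mu_k+|q|/\sqrt{\mu_k}$. If this is less than one for an integer vector $q$, then $\psi(q)<\mu_k$, so $q\in\operatorname{span}(q_{k+1},\dots,q_d)$. Hence $\lambda_{d+1-k}(\mathcal C_k^\circ)\ge1$, and Mahler's theorem gives $\lambda_k(\mathcal C_k)\le d!$. We may therefore choose $m_k\in d!\,\mathcal C_k$ independent of $m_1,\dots,m_{k-1}$. ∎

The next lemma bounds the portion of the torus on which one constraint can be active. Integrals use the normalized measure on $\mathcal T$.

**Lemma 2** (Counting pieces). *Let $f_n(\tau)=\sum_jb_{nj}\cos(\tau_j-\phi_{nj})$ with $b_{nj}\ge0$, and suppose that $G=\max_{n\le N}f_n$ has maximum value one. Let $p$ be a seminorm. Assume, for some $L>0$ and $\kappa\in(0,1)$, that:*

*(a) $\int|\nabla G\cdot\xi|\le L$ for all $\xi\in\Xi_p$;*

*(b) if $\sum_jb_{nj}\ge1-\kappa$, then $b_{nj}\ge\kappa$ for all $j$.*

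*Then $N\ge cR(p)$, where $c>0$ depends only on $d,L,\kappa$.*

*Proof.* Constants in this proof depend only on $d,L,\kappa$. Note that $\sum_jb_{nj}\le1$ for each $n$. The Lipschitz function $G$ is differentiable almost everywhere, and at such points its gradient is that of any active $f_n$. By (2):
$$G(\tau+v)\ge G(\tau)+\nabla G(\tau)\cdot v-\tfrac12|v|^2. \tag{5}$$
Using (4), write $2\pi m_k=t\xi+v$ with $\xi\in\Xi_p$, $t\ge0$, and $t+|v|^2\le C/\mu_k$. Periodicity gives $G(\tau-v)=G(\tau+t\xi)$, so:
$$-\nabla G(\tau)\cdot v\le G(\tau+t\xi)-G(\tau)+\tfrac12|v|^2.$$
By (a), the right side has $L^1$ norm at most $Lt+|v|^2/2$. The left side has mean zero, so its $L^1$ norm is twice the integral of its positive part. Therefore:
$$2\pi\int|\nabla G\cdot m_k|\le3Lt+|v|^2\le C'/\mu_k.$$

The set $\{G\ge1-\kappa/2\}$ contains a ball of radius $\sqrt\kappa$ about a maximizer of $G$. By Markov's inequality, it has a subset $\mathcal A$ of measure at least $c_0>0$ on which $\nabla G$ exists and belongs to:
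$$\mathcal Q=\{y\in\mathbb R^d\mid|y\cdot m_k|\le C''/\mu_k,\ \forall k\}.$$
Since $|\det(m_1,\dots,m_d)|\ge1$, we have $\operatorname{vol}\mathcal Q\le(2C'')^d/R(p)$.

Suppose that $f_n$ is active at $\tau\in\mathcal A$. Then (b) gives $b_{nj}\ge\kappa$ for all $j$. Also, $\sum_jb_{nj}(1-\cos(\tau_j-\phi_{nj}))\le\kappa/2$, so $\tau$ lies in the box $|\tau_j-\phi_{nj}|\le\pi/3$. On this box, $\nabla f_n$ is injective and its Jacobian determinant has absolute value at least $(\kappa/2)^d$. Thus $f_n$ is active on a part of $\mathcal A$ of measure at most $(2/\kappa)^d\operatorname{vol}\mathcal Q$. Summing over $n$ proves the claim. ∎

We can now treat all reductions, including those whose inequalities are not samples of $h$.

**Theorem 1** (Lower bound). *Let $\epsilon>0$, $0<\delta\le1/(4d)$, and let $p$ be given by (3). Then $N(\Omega,\epsilon,\delta)\gtrsim R(p)$.*

*Proof.* A $\delta$-reduction with $N$ inequalities has a gauge $g(z)=\max_{n\le N}\operatorname{Re}\sum_ja_{nj}z_j$ satisfying $\|z\|\le g(z)\le\|z\|/(1-\delta)$. Every controlled solution from $z$ stays within $\|\cdot\|$-distance $\epsilon t$ of $e^{\mathrm it\omega}z$. Control invariance, subadditivity, and homogeneity then give:
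$$g(e^{\mathrm it\omega}z)\le\Big(1+\frac{\epsilon t}{1-\delta}\Big)g(z),\qquad t\ge0,\ \omega\in\Omega. \tag{6}$$
Let $M=\max_n\sum_j|a_{nj}|$, which lies in $[d,d/(1-\delta)]$. Then $G(\tau)=g(e^{\mathrm i\tau}\mathbf 1)/M$ has the form in Lemma 2, with $b_{nj}=|a_{nj}|/M$ and $1-\delta\le G\le1$.

By (6), $\nabla G\cdot\omega\le2\epsilon$ almost everywhere. This function has mean zero, so $\int|\nabla G\cdot\omega|\le4\epsilon$. Taking $v=\nabla G$ in (5) gives $|\nabla G|^2\le2\delta$. By convexity, (a) holds with $L=4$.

Finally, $b_{nj}\le1/(d(1-\delta))$, so any $d-1$ coefficients of $f_n$ sum to at most $1-3/(4d)$. Hence (b) holds with $\kappa=1/(4d)$, and Lemma 2 applies. ∎

## IV. Control Under Finitely Many Constraints

We attain the lower bound by sampling $h$ on a finite subgroup of $\mathcal T$ adapted to the resonances.

**Lemma 3** (Adapted lattice). *For any norm $p$, there is a lattice $\Gamma\supseteq\mathbb Z^d$ such that:*

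*(a) $[\Gamma:\mathbb Z^d]\le d^dR(p)$;*

*(b) every point of $\mathbb R^d$ is within $\sqrt d/(2\min_{|e|=1}p(e))$ of $\Gamma$;*

*(c) every $\xi\in\Xi_p$ can be written as $\sum_kc_kw_k$ with $w_k\in\Gamma$ and $\sum_k|c_k||w_k|^2\lesssim1$.*

*Proof.* Take $q_1,\dots,q_d$ attaining $R(p)$. Let $U_0=\{0\}$ and define:
$$U_k=\operatorname{span}(q_1,\dots,q_k),\quad\beta_k=\operatorname{dist}(q_k,U_{k-1}),\quad s_k=\max_{e\in U_k,\,|e|=1}p(e).$$
We first order the vectors, from last to first, so that:
$$\beta_ks_k\le d\,p(q_k). \tag{7}$$
Suppose that $k$ vectors remain, and let $q_j^*$ be their dual basis in their span $U_k$. A unit vector $e$ attaining $s_k$ equals $\sum_j(e\cdot q_j^*)q_j$. Hence $s_k\le d|q_j^*|p(q_j)$ for some $j$. Put that vector in position $k$. Then $\beta_k=1/|q_j^*|$, proving (7).

Set $J_k=\lceil s_k/\beta_k\rceil$ and:
$$\Gamma=\{y\in\mathbb R^d\mid J_k\,q_k\cdot y\in\mathbb Z,\ \forall k\}.$$
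Since $\prod_k\beta_k=|\det(q_1,\dots,q_d)|\ge1$, the index is:
$$\prod_kJ_k\beta_k\le\prod_k(\beta_k+s_k)\le\prod_k(\beta_k^2+\beta_ks_k)\le d^dR(p).$$

Let $e_1,\dots,e_d$ be the orthonormal Gram–Schmidt basis of the $q_k$. The basis dual to $(J_kq_k)_k$ generates $\Gamma$. Its $k$th vector lies in $U_{k-1}^\perp$ and has $e_k$-component $1/(J_k\beta_k)\le1/s_k$. The $s_k$ are nondecreasing. Rounding one coordinate at a time, as in [13], thus places each point of $U_{k-1}^\perp$ within $\sqrt d/(2s_k)$ of $\Gamma\cap U_{k-1}^\perp$. The case $k=1$ proves (b).

Rounding $\sqrt d\,e_k/s_k$ gives $w_k\in\Gamma\cap U_{k-1}^\perp$ with:
$$|w_k|\le\frac{3\sqrt d}{2s_k}\le3\,w_k\cdot e_k.$$
Expand $\xi=\sum_kc_kw_k$ in this triangular basis and put $a_k=|c_k||w_k|$. Since $|\xi\cdot e_k|\le s_k$, comparing $e_k$-components gives $a_k\le3(s_k+\sum_{j<k}a_j)$. By induction, $a_k\le4^ks_k$. Multiplying by $|w_k|$ and summing proves (c). ∎

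**Theorem 2** (Optimal reduction). *Let $\epsilon>0$, $0<\delta\le1/(4d)$, and let $p$ be given by (3). Then:*
$$N(\Omega,\epsilon,\delta)\asymp R(p).$$
*This order is attained by a sampled set $\mathcal P=\{z\mid h(\tau_n,z)\ge\delta,\ \forall n\}$. For every $\omega\in\Omega$, the feedback $u=-\epsilon z$ gives $\dot h(\tau_n,z,u)\ge\epsilon/2$ whenever $z\in\mathcal P$ and $h(\tau_n,z)=\delta$.*

*Proof.* Theorem 1 gives the lower bound. Apply Lemma 3 to $Ap$, where $A\ge1$ is a large constant depending only on $d$. Let the $\tau_n$ enumerate $2\pi\Gamma/2\pi\mathbb Z^d$. There are at most $(Ad)^dR(p)$ samples.

For large $A$, part (b) places a sample within $\sqrt\delta$ of a maximizer of $\ell(\cdot,z)$. By (2), $\max_n\ell(\tau_n,z)\ge(1-\delta/2)\|z\|$. Hence $(1-\delta)\mathcal S\subseteq\mathcal P\subseteq\mathcal S$, and the feedback is admissible on $\mathcal P$.

Suppose that $z\in\mathcal P$ and $h(\tau_n,z)=\delta$. For $w\in\Gamma$, both $\tau_n\pm2\pi w$ are samples, so $\ell(\tau_n\pm2\pi w,z)\le\ell(\tau_n,z)$. By (2), $|\nabla\ell(\tau_n,z)\cdot w|\le\pi|w|^2$. Part (c), applied to $A\omega/\epsilon$, now gives $|\nabla\ell(\tau_n,z)\cdot\omega|\le\epsilon/4$ for large $A$. Therefore:
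$$\dot h(\tau_n,z,-\epsilon z)=\epsilon(1-\delta)-\nabla\ell(\tau_n,z)\cdot\omega\ge\epsilon/2.$$
Invariance follows from Nagumo's theorem [1, Thm. 1]. ∎

These samples also give a reduction in the sense of [1, Prop. 5], with state domain $\mathcal P$.

**Corollary 1** (Finite safety filter). *For these samples and all sufficiently large $\theta$, the inequalities:*
$$\dot h(\tau_n,z,u)\ge-\theta\,(h(\tau_n,z)-\delta),\quad\forall n,$$
*have an admissible solution at every $z\in\mathcal P$. Every solution satisfies $\dot h(\tau,z,u)\ge-\theta h(\tau,z)$ for all $\tau\in\mathcal T$.*

*Proof.* With $u=-\epsilon z$, the $n$th left side is positive near the corresponding face of $\mathcal P$. On the rest of $\mathcal P$, the inequality holds for large $\theta$ by compactness. Since $h$ is affine in $z$, the finite family says that $z+\dot z/\theta\in\mathcal P$. The infinite family says that $z+\dot z/\theta\in\mathcal S$, which follows. ∎

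We next maximize over the frequencies. The parameter $r$ below counts their independent sources, with $r=1$ covering a single known frequency vector.

**Theorem 3** (Worst-case frequencies). *Let $1\le r\le d$, $0<\epsilon\le1$, and $0<\delta\le1/(4d)$. Over compact sets $\Omega\subseteq\mathcal B$ spanning at most $r$ dimensions:*
$$\sup_\Omega N(\Omega,\epsilon,\delta)\asymp\prod_{j=0}^{d-1}\max\big\{\epsilon^{-2^{-\lfloor j/r\rfloor}},\ \delta^{-1/2}\big\}.$$

*Proof.* Set $X_k=\epsilon^{-2^{-\lfloor(k-1)/r\rfloor}}$, $Y=\delta^{-1/2}$, and $\nu_k=\max\{X_k,Y\}$. Then $\nu_1=\dots=\nu_r$ and $\nu_{k+r}=\max\{\sqrt{\nu_k},Y\}$. By Theorem 2, it suffices to estimate $R(p)$.

**Upper bound.** With the notation of Lemma 1, we prove by induction that $\prod_{k\le j}\mu_k\lesssim\prod_{k\le j}\nu_k$. For $j\le r$, this follows from $\mu_1\le1+\nu_1$.

Let $j>r$ and $y_k=\max\{\sqrt{\mu_k},Y\}$. The $y_k$ are nonincreasing and satisfy $y_k\lesssim\nu_1$. By (4), $\mu_km_k$ is the sum of a vector in $\operatorname{span}\Omega$ of length $\lesssim\nu_1$ and a vector of length $\lesssim y_k$. In the expanded exterior product, terms with more than $r$ factors from $\operatorname{span}\Omega$ vanish. Since $|m_1\wedge\dots\wedge m_j|\ge1$:
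$$\prod_{k\le j}\mu_k\le|\mu_1m_1\wedge\dots\wedge\mu_jm_j|\lesssim\nu_1^r\prod_{k\le j-r}y_k.$$
For some $0\le n\le j-r$, the last product equals $Y^{j-r-n}\prod_{k\le n}\sqrt{\mu_k}$. By the induction hypothesis, it is $\lesssim\prod_{k\le j-r}\nu_{k+r}$. This completes the induction.

**Lower bound.** Let $\Omega$ consist of $r$ vectors, one for each residue class modulo $r$. The vector of a class has $k$th coordinate $\epsilon X_k/\sqrt d$ if $k$ belongs to the class, and zero otherwise.

Suppose that $q\in\mathbb Z^d$ has a nonzero $k$th coordinate. Let $j\le k$ be the first index in the class of $k$ at which $q$ is nonzero. The vector $\omega$ of this class satisfies:
$$\sqrt d\,|q\cdot\omega|/\epsilon\ge X_j-\sqrt d\,|q|\sqrt{X_j}.$$
Either the right side is at least $X_j/2$, or $|q|^2\ge X_j/(4d)$. In both cases $\psi(q)\gtrsim X_k$. Also, $\psi(q)\ge Y$.

A nonzero determinant has a nonzero term in its permutation expansion. So any $d$ independent vectors can be ordered to give the $k$th a nonzero $k$th coordinate. Thus $R(p)\gtrsim\prod_k\nu_k$. ∎

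For fixed $\delta$, the exponent of $1/\epsilon$ is $\sum_{j<d}2^{-\lfloor j/r\rfloor}$. It is less than $2r$ in every dimension, and it reaches the grid exponent $d$ exactly when $r=d$.

## V. Application to Backup CBFs

A backup CBF offers less freedom, since every sample must lie on the backup flow. We show that the resonance product is still attainable.

Fix one frequency vector $\omega$, the constraint $h_{\rm c}(z)=1-\operatorname{Re}\sum_jz_j$, and the backup controller $k_{\rm b}(z)=-\epsilon z$. Along the backup flow, $h_{\rm c}(\varphi_t(z))=1-e^{-\epsilon t}\ell(t\omega,z)$. Define:
$$\mathcal S_I=\{z\mid h_{\rm c}(\varphi_t(z))\ge0,\ \forall t\ge0\}\supseteq\mathcal S.$$

**Assumption 1.** For a given $K\ge1$, we have $\mathcal S_I\subseteq K\mathcal S$, and the input bound in (1) is replaced by $\|u\|\le2K\epsilon$.

Under this assumption, $\mathcal S_I$ is the implicit safe set of [1, Sec. V] for the backup set $\{|z|\le d^{-1/2}\}$ and any horizon $T\ge\epsilon^{-1}\log(K\sqrt d)$. Let $N_{\rm b}$ be the least $N$ for which some set:
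$$\mathcal P=\{z\mid h_{\rm c}(\varphi_{t_n}(z))\ge\delta_n,\ n=1,\dots,N\},\qquad t_n\ge0,\quad 0\le\delta_n<1, \tag{8}$$
is control invariant and satisfies $(1-\delta)\mathcal S_I\subseteq\mathcal P\subseteq\mathcal S_I$.

The next lemma identifies the time scales at which parts of the horizon can be skipped.

**Lemma 4** (Time scales). *Let $\xi\in\mathbb R^d$ and $p(q)=|q\cdot\xi|$. There are subspaces $\{0\}=V_0\subset\dots\subset V_d=\mathbb R^d$ and numbers $0=\sigma_0<\sigma_1\le\dots\le\sigma_{d+1}=1$ such that, with $x_k=\operatorname{dist}(\xi,V_k)$:*

*(a) $V_k$ has a basis of integer vectors $t\xi+v$ with $|t|\le\sigma_k$ and $|v|^2\le\sigma_k$;*

*(b) $\displaystyle\prod_{k=0}^d\frac{1+x_k^2\sigma_{k+1}}{1+x_k^2\sigma_k}\lesssim R(p)$.*

*Proof.* Let $\mathcal E_\sigma=\{t\xi+v\mid t^2/\sigma^2+|v|^2/\sigma\le1\}$. For $1\le k\le d$, let $\sigma_k$ be the least $\sigma$ for which this ellipsoid contains $k$ independent integer vectors. Since $\mathcal B\subseteq\mathcal E_1$, we have $\sigma_d\le1$. Choose independent integer vectors $m_k\in\mathcal E_{\sigma_k}$ and set $V_k=\operatorname{span}(m_1,\dots,m_k)$. This gives (a).

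The quadratic form of $\mathcal E_\sigma$ has matrix:
$$(\sigma I+\sigma^2\xi\xi^\top)^{-1}=\frac1\sigma\Big(I-\frac{\sigma\xi\xi^\top}{1+\sigma|\xi|^2}\Big).$$
Taking its determinant on $V_j$ yields:
$$\operatorname{vol}_j(\mathcal E_\sigma\cap V_j)^2\asymp\sigma^j\,\frac{1+\sigma|\xi|^2}{1+\sigma x_j^2}.$$
An integer point in the interior of $\mathcal E_{\sigma_k}$ belongs to some $\mathcal E_\sigma$ with $\sigma<\sigma_k$, and hence to $V_{k-1}$. So the successive minima of $\mathcal E_{\sigma_k}$ in $V_k$ are those in $V_{k-1}$, together with the value one. Let $D_k$ be the covolume of $V_k\cap\mathbb Z^d$. Minkowski's second theorem, applied in both subspaces, gives:
$$\frac{D_k^2}{D_{k-1}^2}\asymp\sigma_k\,\frac{1+\sigma_kx_{k-1}^2}{1+\sigma_kx_k^2}.$$
Since $D_0=D_d=1$ and $x_d=0$, the product in (b) is $\asymp\prod_{k=1}^d\sigma_k^{-1}$.

Order the vectors attaining $R(p)$ so that $\psi(q_k)$ is nonincreasing. By dimension, some vector among $m_1,\dots,m_k$ has a nonzero inner product with some vector among $q_k,\dots,q_d$. This inner product is an integer, so $1\le\sigma_k\psi(q_k)+\sqrt{\sigma_k\psi(q_k)}$. Hence $\sigma_k^{-1}\le4\psi(q_k)$, proving (b). ∎

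**Theorem 4** (Optimal sampling of the backup horizon). *Let Assumption 1 hold and let $\delta\in(0,1)$. With $p(q)=|q\cdot\omega|/\epsilon$:*
$$cR(p)\le N_{\rm b}\le CR(p),$$
*where $c,C>0$ depend only on $d,K,\delta$. The upper bound is attained by sample times forming a sum of $d+1$ arithmetic progressions in $[0,C/\epsilon]$.*

*Proof.* **Lower bound.** The gauge of (8) is $g(z)=\max_nc_n\ell(t_n\omega,z)$ with $c_n>0$. Normalize $g(e^{\mathrm i\tau}\mathbf 1)$ to have maximum one. Its coefficients $b_{nj}$ do not depend on $j$, so Lemma 2(b) holds with $\kappa=1/(2d)$. Estimate (6) holds with $2K\epsilon$ in place of $\epsilon$. As in Theorem 1, this gives Lemma 2(a) with $L=4K/(1-\delta)$.

**Upper bound.** Rescale time so that $\epsilon=1$, and let $\xi$ be the rescaled frequency vector. Write $\Phi_tz=e^{\mathrm it\xi}z$. We say that a function $g$ has *rate* $\rho$ if $g(\Phi_tz)\le e^{\rho t}g(z)$ for all $z$ and $t\ge0$. The gauge of $\mathcal S_I$ is $g_*(z)=\sup_{t\ge0}e^{-t}\ell(t\xi,z)$. It has rate one and satisfies $g_*(z)\ge\|z\|/K$.

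Let $\eta>0$ be small. Below, $O(\cdot)$ hides constants depending only on $d$ and $K$. Using the scales of Lemma 4, we construct the following for $k=d+1,d,\dots,0$:

- A rate $\rho_k\in[1,1+O(\eta)]$ and a duration $T_k=O(\min\{1,\sigma_k/\eta\})$;
- A finite maximum $\gamma_k$ of functions $a\,\ell(t\xi,\cdot)$, with $0\le t=O(1)$ and $e^{-\rho_kt}\le a\le e^{-t}$.

We require that:
$$g_k(z):=\max_{0\le t\le T_k}e^{-\rho_kt}\gamma_k(\Phi_tz)\ \text{ has rate }\rho_k,\qquad e^{-O(\eta)}g_*\le g_k\le g_*. \tag{9}$$
Start with $\gamma_{d+1}=\ell(0,\cdot)$, $\rho_{d+1}=1$, and $T_{d+1}=1+\log K$. Then $g_{d+1}=g_*$.

*Step 1: Sampling one scale.* Write $\gamma,g,\rho,T$ for the objects at level $k+1$, and let $\sigma=\sigma_k$ and $x=x_k$. Define:
$$\Delta=\max\Big\{\sigma,\frac{\eta}{1+x^2}\Big\},\qquad\gamma_k(z)=\max_{j=0,\dots,\lceil T/\Delta\rceil}e^{-\rho j\Delta}\gamma(\Phi_{j\Delta}z).$$
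Since $\gamma\le g$ and $g$ has rate $\rho$, increasing $T$ does not change $g$. In particular, $\gamma_k\le g$.

If $\sigma>\eta/(1+x^2)$, take $T_k=\sigma$ and $\rho_k=\rho$. Then $g_k=g$, and (9) holds. In Steps 2 and 3, assume instead that $\sigma\le\Delta=\eta/(1+x^2)$.

*Step 2: Invariance modulo $V_k$.* Split $\xi=\xi^\parallel+\xi^\perp$ along $V_k$ and its orthogonal complement, so that $|\xi^\perp|=x$. Set:
$$H(z)=\max_{y\in V_k}\gamma_k(e^{\mathrm iy}z),\qquad\bar g(z)=\max_{y\in V_k}g(e^{\mathrm iy}z).$$
These maxima are attained because $V_k$ has compact image in $\mathcal T$. The function $\bar g$ has rate $\rho$, and $\|z\|=O(\bar g(z))$.

Suppose that $f$ is a maximum of functions whose second derivatives are at most $A$ in absolute value on $[0,\Delta]$. Linear interpolation gives:
$$f(t)\le(1-t/\Delta)f(0)+(t/\Delta)f(\Delta)+At\Delta/2. \tag{10}$$
Apply this on each grid interval to $f(t)=\max_{y\in V_k}e^{-\rho t}\gamma(e^{\mathrm iy}\Phi_tz)$. The term $t\xi^\parallel$ can be absorbed into $y$, so we may take $A=(\rho^2+x^2)\|z\|$. Since $A\Delta^2=O(\eta\Delta)\|z\|$:
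$$e^{-O(\eta\Delta)}\bar g\le H\le\bar g. \tag{11}$$
It follows that $H(\Phi_\Delta z)\le e^{(\rho+O(\eta))\Delta}H(z)$. Now apply (10) to $H(\Phi_tz)$, with $A=x^2\|z\|$. Using $\Delta\le\eta$ and $x^2\Delta\le\eta$, we obtain:
$$H(\Phi_tz)\le\big(1+(\rho+O(\eta))t\big)H(z),\qquad0\le t\le\Delta.$$
By composition, $H$ has a rate $\rho'\in[\rho,\rho+O(\eta)]$. If $k=0$, then $H=\gamma_0$, and (9) holds with $T_0=0$ and $\rho_0=\rho'$.

*Step 3: A short burst fills $V_k$.* Let $k\ge1$ and $t_0=2\pi d\sigma$. Round the coordinates of $y/2\pi$ in the basis of Lemma 4(a), and project onto $V_k$. This writes any $y\in V_k$ as:
$$y\equiv t\xi^\parallel+v\pmod{2\pi\mathbb Z^d},\qquad v\in V_k,\quad|v|^2=O(\sigma),$$
with $|t|\le t_0/2$. Applying this to $y\mp t_0\xi^\parallel/2$, we may instead require either $t\in[0,t_0]$ or $t\in[-t_0,0]$.

Suppose that $H(z)=a\,\ell(\tau+y,z)$, where $a\,\ell(\tau,\cdot)$ is a piece of $\gamma_k$ and $y\in V_k$. By maximality, $\nabla\ell(\tau+y,z)$ is orthogonal to $V_k$. Choose the sign of $t$ so that $t\,\xi^\perp\cdot\nabla\ell(\tau+y,z)\ge0$. We have $t\xi\equiv y-v+t\xi^\perp$ and $t^2x^2=O(\sigma)$. Thus (2) gives:
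$$\max_{|t|\le t_0}\gamma_k(\Phi_tz)\ge H(z)-O(\sigma)\|z\|\ge e^{-O(\sigma)}H(z).$$
Set $\rho_k=\rho'+\eta$ and apply this estimate at $\Phi_{t_0}z$. For some $C_1=O(1)$:
$$\max_{0\le t\le2t_0}e^{-\rho_kt}\gamma_k(\Phi_tz)\ge e^{-C_1\sigma}H(\Phi_{t_0}z). \tag{12}$$
On the other hand, for $t\ge t_0$ the rate of $H$ gives:
$$e^{-\rho_kt}\gamma_k(\Phi_tz)\le e^{-\eta t}H(\Phi_{t_0}z).$$
Take $T_k=2t_0+C_1\sigma/\eta$, which has the required size because $\sigma\le\eta$. The maximum defining $g_k$ then equals the supremum over all $t\ge0$, so $g_k$ has rate $\rho_k$.

Since $\gamma_k\le g$ and $\rho_k\ge\rho$, we have $g_k\le g$. Also, $H(\Phi_{t_0}z)\ge H(z)-xt_0\|z\|$, and $xt_0=O(\eta)$. Together with (11) and (12), this gives $g_k\ge e^{-O(\eta)}g$, proving (9).

*Step 4: The final set.* Since $\sigma_0=0$, the last level falls under Step 2, so $g_0=\gamma_0$. Let $\mathcal P=\{\gamma_0\le1-\delta\}$, and fix $\eta$ sufficiently small in terms of $d,K,\delta$. Then (9) gives $(1-\delta)\mathcal S_I\subseteq\mathcal P\subseteq\mathcal S_I$. Each weight satisfies $e^{-t-O(\eta)}\le a\le e^{-t}$, so $\mathcal P$ has the form (8). Since $\rho_0<2$, the admissible feedback $u=-2z$ renders $\mathcal P$ invariant.

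Level $k$ adds one arithmetic progression to the sample times. It multiplies their number by at most:
$$2+\frac{T_{k+1}}\Delta=O(\eta^{-2})\,\frac{1+x_k^2\sigma_{k+1}}{1+x_k^2\sigma_k},$$
where we used $\Delta\ge\frac\eta2\big(\sigma_k+(1+x_k^2)^{-1}\big)$ and $\sigma_k\le\sigma_{k+1}\le1$. Lemma 4(b) completes the proof. ∎

A vanishing change in the frequencies can therefore change the optimal number of samples by a power of $1/\epsilon$.

**Corollary 2** (Mistuned harmonics). *Fix $d\ge2$, $\delta\in(0,1)$, and $K=12d$. For sufficiently small $\epsilon$, Assumption 1 holds in both cases below, and the implied constants depend only on $d$ and $\delta$.*

*(a) If $\omega=(1,2,\dots,d)$, then $N_{\rm b}\asymp\epsilon^{-1}$.*

*(b) If $\omega_1=1$ and $\omega_j=j+\epsilon^{1-2^{1-j}}$ for $j\ge2$, then $N_{\rm b}\asymp\epsilon^{-2+2^{1-d}}$.*

*Proof.* In rescaled time, $\ell(t\xi,z)\le e\,g_*(z)$ for $t\in[0,1]$. Multiply by $1+\cos(\xi_jt+\arg z_j)$ and integrate. The $\omega_j$ are bounded away from zero and from each other, so $|z_j|/2-O(\epsilon)\|z\|\le2e\,g_*(z)$. Taking the largest $|z_j|$ gives $g_*(z)\ge\|z\|/(12d)$ for small $\epsilon$. This verifies Assumption 1.

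Replacing the first coordinate of $q$ by $q\cdot(1,2,\dots,d)$ is an automorphism of $\mathbb Z^d$. It distorts lengths by a factor depending only on $d$. In (a), it turns $\omega/\epsilon$ into $(\epsilon^{-1},0,\dots,0)$, whose resonance product is $\asymp\epsilon^{-1}$. In (b), it produces $(\epsilon^{-1},\epsilon^{-1/2},\dots,\epsilon^{-2^{1-d}})$. The resonance product of this vector has the order of the product of its entries. Coordinate vectors give the upper bound, and the lower-bound argument of Theorem 3 with $r=1$ gives the lower bound. Now apply Theorem 4. ∎

By Theorems 2–4, the exponent in (b) is the largest possible for bounded frequency vectors satisfying Assumption 1 with fixed $K$.

## VI. Conclusion

For the oscillators studied here, the cost of replacing infinitely many affine safety constraints by finitely many is determined, up to constants, by the integer near-resonances of the frequencies. Finite subgroups attain the optimum when all phases can be sampled, and nested bursts attain it along a backup flow. We have not optimized the constants, and the corresponding counts for nonlinear drifts remain open.
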